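# PSPACE-Hardness of Approximate Persistent-Profile Control via Verifiable Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We study control of the persistent profile of a finite Markov decision process (MDP), the periodic pattern that its expected one-step reward approaches. The mean of this profile is the gain, which can be maximized in polynomial time. We show that the profile itself is hard to optimize even roughly. For every fixed $\varepsilon>0$, it is PSPACE-hard to distinguish an MDP in which some policy has persistent reward at least $1-\varepsilon$ at phase zero from one in which every policy has at most $\varepsilon$ at every phase. It is equally hard to decide whether the profile can be made nearly flat or must fall nearly to zero. The instances are explicit and fully observed, with two actions, fair coins, and rewards in $\{0,1\}$. The first gap also holds for the probability of occupying a target set at a horizon written in binary. A polynomial-space algorithm matches these bounds when the recurrent classes are uncontrolled. The proof stores the transcript of a game in the elapsed time and checks it with one congruence.

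## 1 Introduction

The average reward of a policy does not describe its long-run behavior when the induced chain is periodic. Xu and Aggarwal [1] refine it to a persistent profile, computed from the probabilities of entering each recurrent class at each phase offset. Their policy is fixed. We ask the corresponding control question: how well can one choose a policy to shape this profile?

In a cyclic service system, an operator may want high service at a prescribed phase, or no recurring phase of poor service. One might expect such goals to be easy to approximate. The profile depends on at most one weight per state. Each recurrent class alone can be handled by adding a small counter to the state. Bellman updates are nonexpansive, so they cannot amplify a small difference.

Existing lower bounds leave this expectation open. Finding an exactly optimal first action for a binary horizon is EXPTIME-complete [3], and concentrating probability one in a target set is PSPACE-complete [4]. The gaps in those reductions can be doubly exponentially small.

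We show that the largest possible constant gap is PSPACE-hard. An MDP with polynomially many states remembers only logarithmically many bits, but its elapsed time can hold polynomially many. We make the policy record a game against chance in the lengths of its delays. The difficulty is to read this record. The process can enter only one recurrent class, which tests only one congruence of the time. We choose the delay lengths so that their residues form a locally testable code, and then one congruence suffices. Appendix A compares the result with earlier work and credits the tools used.

**Contributions.**

- We prove that optimizing a prescribed phase, or the best phase, is PSPACE-hard with gap $1-\varepsilon$ versus $\varepsilon$.
- We prove a gap of $1/2-\varepsilon$ versus $\varepsilon$ for the worst phase, on instances where every policy has gain close to $1/2$.
- We deduce constant-gap hardness for finite horizons and a nearly polynomial inapproximability factor.
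- We give a matching upper bound and identify two parameters that must both be large for PSPACE-hardness to arise, barring a collapse of complexity classes.

## 2 Formulation

An MDP is given by explicit rational transition tables on $n$ states, a reward $r:\mathcal S\to[0,1]$, and an initial state $s_0$. Policies may be randomized and history dependent. Logarithms are to base two.

Call the MDP *absorbing* if $\mathcal S=\mathsf T\cup\mathsf F$, where $\mathsf F$ is a union of closed irreducible classes $F_i$ with one action per state, and the hitting time $\tau$ of $\mathsf F$ is almost surely finite from every state under every policy.

Let $d_i$ be the period of $F_i$ and let $C_{i,k}$, $k\in\mathbb Z_{d_i}$, be its cyclic classes in the order visited. Put $N=\sum_i d_i$ and $L=\operatorname{lcm}_i d_i$. Let $\bar r_i(k)$ be the stationary mean of $r$ conditional on $C_{i,k}$.

### 2.1 The persistent profile of a policy

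The phase-offset absorption weights of [1] make sense for any policy:
$$b^\pi_{i,k}=\mathbb P^\pi\{X_\tau\in C_{i,k+\tau}\}.$$
Conditioning on $(\tau,X_\tau)$ and applying the convergence theorem for periodic chains gives
$$g^\pi(j):=\lim_{m\to\infty}\mathbb E^\pi r(X_{j+mL})=\sum_{i,k}b^\pi_{i,k}\,\bar r_i(k+j).\tag{1}$$
The gain is the average of $g^\pi$ over $\mathbb Z_L$.

For a stationary policy with matrix $P$, we have $g^\pi(j)=(P^jEr)(s_0)$, where $E$ is the commuting peripheral projection. If the recurrent classes are deterministic cycles, every recurrent state is an anchor, and $Er$ is also the anchor-gauge profile $g_\Pi^\star$ of [1].

We consider three objectives:
$$\mathrm{Val}=\sup_\pi g^\pi(0),\qquad \mathrm{Peak}=\sup_\pi\max_j g^\pi(j),\qquad \mathrm{Floor}=\sup_\pi\min_j g^\pi(j).$$
The last two optimize the limit superior and limit inferior of $\mathbb E^\pi r(X_T)$. Our lower bounds therefore also apply to those criteria on general MDPs.

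An absorbing MDP is *simple* if it has at most two actions per state, probabilities in $\{0,1/2,1\}$, rewards in $\{0,1\}$ that vanish on $\mathsf T$, and deterministic cycles as its recurrent classes.

## 3 Verifiable delays and hardness of control

**Theorem 1 (Hardness of persistent-profile control).** *Fix $\varepsilon\in(0,1/2)$. For simple absorbing MDPs, it is PSPACE-hard under polynomial-time many-one reductions to distinguish*
$$\mathrm{Val}\ge1-\varepsilon\qquad\text{from}\qquad\mathrm{Peak}\le\varepsilon.$$

Answering $1/2$ on every input achieves additive error $1/2$. Since $\mathrm{Val}\le\mathrm{Peak}$, any smaller constant error for either quantity is PSPACE-hard. The reduction has a writing component and a reading component. Proofs are in Appendix B.

### 3.1 Games against chance

A *game* is a 3-CNF formula $\phi(x_1,\dots,x_\nu)$ with at most $\nu$ clauses. The variables are set in order, each either by a player or by a fair coin. For a prefix $u$ of an assignment, let $\operatorname{val}(u)$ be the optimal probability of satisfying $\phi$. It is the maximum or the average of $\operatorname{val}(u0)$ and $\operatorname{val}(u1)$, according to who moves next.

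Every PSPACE language has a public-coin interactive proof with perfect completeness [7]. Repeat it sequentially, apply the Cook–Levin encoding to the verifier's decision, and let the player set the auxiliary variables last. This maps an input $I$, in polynomial time, to a game with $\nu\ge|I|$ and
$$\operatorname{val}(\emptyset)=1\ \text{ for members},\qquad \operatorname{val}(\emptyset)\le2^{-|I|}\ \text{ for nonmembers}.\tag{2}$$
Throughout, we may assume that $|I|$ exceeds any fixed constant.

### 3.2 Writing a play into the elapsed time

Let $R\ge2^\nu$ be a power of two. Set
$$B_l=R^{5(\nu+1-l)}\quad(0\le l\le\nu),\qquad U=R^{5\nu+3}.$$
Given integers $w_l\in[B_l,2B_l)$ for $1\le l\le\nu$, define
$$\theta(u)=\sum_{l\le|u|}u_lw_l,\qquad A=\{\theta(x):\phi(x)=1\}\subseteq[0,U].$$

A *forced timer* of length $m$ tosses one coin per step and exits at the first run of $m$ heads. It has $m$ states. An *optional timer* also offers, in every state, an action that exits in one step.

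The *writer* has $\nu$ stages. Stage $l$ spends one step choosing a bit $\beta_l$, by an action or a coin according to the owner of $x_l$. If $\beta_l=0$, the stage ends. Otherwise it runs a forced timer of length $\log(B_l/R)$ and then an optional timer of length $\log(B_lR)$.

Let $D_l$ be the time spent in the timers of stage $l$, and put $D=\sum_lD_l$. The writer lasts $\nu+D$ steps. Its state does not retain the earlier bits.

**Lemma 1 (Delays are binding).**

1. *If $\operatorname{val}(\emptyset)=1$, some policy has $D\in A$ with probability at least $1-7\nu/R$.*
2. *For every policy and every integer $a$,*
$$\mathbb P\{D>U\ \text{or}\ D+a\in A\}\le\operatorname{val}(\emptyset)+7\nu/R.$$

Thus finishing at a time in $A$, or in any fixed translate of $A$, is essentially no easier than winning the game.

### 3.3 Reading the time with one congruence

**Definition 1 (Residue test).** A residue test is a layered acyclic MDP with one initial state. Each layer consumes one bit, which is a fair coin or a binary action according to the layer. Every final state has a label $(d,y)$ with $y\in\mathbb Z_d\cup\{\bot\}$, and the modulus $d$ depends only on the coins. A run *accepts* an integer $t$ if $y\ne\bot$ and $t\equiv y\pmod d$. Write $\operatorname{acc}(t)$ for the largest acceptance probability of any policy.

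**Proposition 1 (Testing the record).** *There are an absolute constant $\delta>0$ and a polynomial-time algorithm with the following property. Given $\phi$, it outputs $R$ and $w_1,\dots,w_\nu$ as above, and a residue test with moduli $\nu<d\le\nu^{O(1)}$, such that:*

1. *$\operatorname{acc}(t)=1$ for all $t\in A$;*
2. *for every integer $j$ there is an integer $a$ such that*
$$0\le t\le U\ \text{ and }\ \operatorname{acc}(t-j)>1-\delta\quad\Longrightarrow\quad t+a\in A.$$

The test uses two families of primes. Modulo the first family, $\theta(x)$ spells out an encoding of $x$. This alone proves nothing, because the optional timers are long enough to write any pattern on these primes. A second, larger family checks that the time really equals $\theta(x)$ for the encoded $x$.

There is a risk of circularity here. A written certificate for the second check would lengthen the delays and so require still more checking. We avoid this by making the encoding linear and carrying out the second check interactively.

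## 4 Control consequences of the reduction

The first consequence concerns policies that the gain can barely tell apart.

**Theorem 2 (Hardness of flattening the profile).** *Fix $\varepsilon\in(0,1/4)$. Among simple absorbing MDPs in which every policy has gain in $[1/2-\varepsilon,1/2]$, it is PSPACE-hard to distinguish the following cases:*

- *some policy has $|g^\pi(j)-1/2|\le\varepsilon$ for every $j$;*
- *every policy has $g^\pi(0)\le\varepsilon$.*

In particular, approximating $\mathrm{Floor}$ within any constant factor is PSPACE-hard. The next statement concerns ordinary value iteration with a terminal reward.

**Corollary 1 (Finite horizons).** *Fix $\varepsilon\in(0,1/2)$. Given any MDP, a set $G$ of states, and $T$ in binary, it is PSPACE-complete to distinguish*
$$\max_\pi\mathbb P^\pi\{X_T\in G\}\ge1-\varepsilon\qquad\text{from}\qquad\max_\pi\mathbb P^\pi\{X_T\in G\}\le\varepsilon.$$
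*Hardness persists if the second bound is promised at every horizon.*

**Corollary 2 (Large approximation factors).** *Fix $\eta\in(0,1)$. If $\mathrm{Val}$, $\mathrm{Peak}$ or $\mathrm{Floor}$ can be approximated within a factor $2^{\log^{1-\eta}n}$ in quasi-polynomial time, then every PSPACE language can be decided in quasi-polynomial time.*

Appendix C proves these results.

## 5 Algorithms for the controlled profile

**Theorem 3 (Matching upper bound).** *For absorbing MDPs, all three objectives can be approximated within additive error $\varepsilon$ in space polynomial in the input size and $\log(1/\varepsilon)$. Hence the gap problems of Theorems 1 and 2 are PSPACE-complete.*

To locate the source of the difficulty, put $H_{\rm abs}=\sup_{\pi,s}\mathbb E_s^\pi\tau$.

**Proposition 2 (Easier cases).** *For absorbing MDPs:*

1. *All three objectives are computable exactly in time polynomial in the input size and $L$.*
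2. *If $H_{\rm abs}$ is polynomially bounded, the additive gap problems for $\mathrm{Val}$, $\mathrm{Peak}$ and $\mathrm{Floor}$ are in P, NP and coNP, respectively.*
3. *$\mathrm{Val}$ and $\mathrm{Peak}$ always admit polynomial-time approximations within a factor $\sqrt{2N}$.*

Unless $\mathrm{NP}=\mathrm{PSPACE}$, a PSPACE-hard family therefore needs both a long common period and a long transient. Part 3 shows that the factor in Corollary 2 cannot be raised to $\sqrt{2n}$ for these two objectives, unless PSPACE has quasi-polynomial algorithms. Proofs are in Appendix D.

## 6 Conclusion

For a fixed policy, the persistent profile is obtained by linear algebra. Under control, its mean remains easy to optimize, while even a coarse estimate of its best achievable value at one phase is PSPACE-complete. A long transient supplies memory, and periodic recurrent classes make that memory checkable. We have not determined whether the level $1/2$ in Theorem 2 can be raised. Theorem 3 is proved only for absorbing MDPs.

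## Appendix A. Related work

### A.1 Average-reward and finite-horizon planning

Optimal gain is computable in polynomial time [2]. For binary horizons, Balaji et al. [3] prove that identifying an optimal first action is EXPTIME-complete. Their simulation halves the represented values at each of exponentially many steps, so it does not give a constant gap. Corollary 1 determines the complexity at constant accuracy. The persistent profile and the phase-offset weights come from [1], which studies evaluation and estimation.

### A.2 Synchronizing objectives and periodic encodings

Doyen, Massart and Shirmohammadi [4] prove PSPACE-completeness for concentrating probability one, or arbitrarily close to one, in a target set once or infinitely often. Doyen and van den Bogaard [5] bound the distance from one in negative instances by a doubly exponentially small quantity. They also show that deciding whether the target probability can eventually be kept bounded away from zero is coNP-complete.

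Encoding an assignment by the residues of time goes back to Stockmeyer and Meyer [6]. Together with the PCP theorem, that encoding readily gives constant-gap NP-hardness for the peak. It represents a single existential choice. The step taken here is to record polynomially many alternating moves while retaining a constant gap. We know of no earlier constant-gap PSPACE-hardness result for these objectives in explicit, fully observed MDPs.

### A.3 Probabilistically checkable proofs

Condon et al. [11] prove constant-gap hardness for games against chance, using a verifier that has access to the transcript. An explicit MDP has no such access, and Section 3 supplies it.

The algebraic tools are established ones: the low-degree test [9], composition [12], bivariate re-encoding of univariate polynomials (compare [13]), sum-check [8], and the distance of Chinese remainder codes [14]. Layer-by-layer circuit verification, including its use by small-space verifiers, is from [10]. Timers based on runs of heads are standard. Our contribution is the binding delay construction and the choice of weights that makes these tools apply to elapsed time.

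## Appendix B. Proofs for Section 3

### B.1 Proof of Lemma 1

Let $Y_m$ be the number of tosses up to the first run of $m$ heads. A union bound gives $\mathbb P\{Y_m\le s\}\le s2^{-m}$. Also $\mathbb EY_m=2^{m+1}-2$.

Give each timer its own infinite coin sequence. Let $Y_l^-$ and $Y_l^+$ be the resulting expiry times of the forced and optional timers of stage $l$. Let $\mathcal G$ be the event that, for every $l$,
$$B_l/R^2\le Y_l^-<B_l,\qquad 2B_l\le Y_l^+\le R^2B_l.$$
By the two facts above and Markov's inequality, the four inequalities fail with probabilities at most $1/R$, $2/R$, $2/R$ and $2/R$. Hence $\mathbb P(\mathcal G^c)\le7\nu/R$.

For part 1, choose the player's bits by a winning strategy. When $\beta_l=1$, try to leave the optional timer after exactly $w_l-Y_l^-$ steps. On $\mathcal G$ this number lies in $[1,Y_l^+]$. Thus $D=\theta(\beta)\in A$ on $\mathcal G$.

For part 2, call stage $l$ *regular* if $\beta_l=0$ or $B_l/R^2\le D_l\le2R^2B_l$. On $\mathcal G$, all stages are regular under every policy, and $D\le4R^2B_1\le U$.

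Put $t_l=a+D_1+\dots+D_l$ and $\Delta_l=4B_l/R^3$. Call $u\in\{0,1\}^l$ *near at stage $l$* if $|t_l-\theta(u)|\le\Delta_l$. If two prefixes of length $l$ first differ at position $i$, their $\theta$-values differ by at least
$$B_i-2\sum_{i'>i}B_{i'}\ge B_i/2>2\Delta_l.$$
So at most one prefix is near. Define $Z_l=\operatorname{val}(u)$ if $u$ is near and the first $l$ stages are regular. Otherwise put $Z_l=0$. We show that $Z_l$ is a supermartingale.

Suppose stage $l$ is regular and $u\xi$ is near at stage $l$, where $\xi\in\{0,1\}$. Then
$$|t_{l-1}-\theta(u)|\le\Delta_l+|D_l-\xi w_l|\le\Delta_l+2R^2B_l\le\Delta_{l-1}.$$
Thus $Z_l$ can be positive only if the earlier stages were regular and some $u$ was near at stage $l-1$. In that case $Z_l\in\{0,\operatorname{val}(u0),\operatorname{val}(u1)\}$. If the player owns $x_l$, this gives $Z_l\le\operatorname{val}(u)=Z_{l-1}$.

If chance owns $x_l$, there are two cases.

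- Some $\xi$ satisfies $|t_{l-1}-\theta(u\xi)|\le\Delta_l$. When $\beta_l=0$, we get $Z_l=\operatorname{val}(u\xi)$. When $\beta_l=1$, a regular delay is at least $B_l/R^2>2\Delta_l$, so only the other child of $u$ can be near.
- No $\xi$ satisfies this inequality. Then $Z_l=0$ when $\beta_l=0$.

In both cases the conditional mean of $Z_l$ is at most $\tfrac12(\operatorname{val}(u0)+\operatorname{val}(u1))=Z_{l-1}$.

Finally, $Z_0\le\operatorname{val}(\emptyset)$, and $Z_\nu=1$ on $\mathcal G\cap\{D+a\in A\}$. This proves part 2. ∎

### B.2 Proof of Proposition 1

A *line* in $\mathbb F^e$ is a map $\ell(s)=z+sz'$, and a random line has $z,z'$ independent and uniform. The distance between two tables is the fraction of entries where they differ. We use the following theorem.

**Low-degree theorem [9].** *There is an absolute constant $c_0$ with the following property. Let $|\mathbb F|\ge c_0m^3$, let $f:\mathbb F^e\to\mathbb F$, and assign to each line $\ell$ a univariate polynomial $\psi_\ell$ of degree at most $m$. Then $f$ is within distance*
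$$c_0\,\mathbb P_{\ell,s}\{f(\ell(s))\ne\psi_\ell(s)\}$$
*of a polynomial of total degree at most $m$.*

The usual statement assumes that the disagreement probability is below an absolute constant. Enlarging $c_0$ removes that assumption.

**Parameters.** Put
$$\sigma=\lceil\log^{1/4}\nu\rceil,\qquad h=\lceil\log^{3/4}\nu\rceil,\qquad e=\lceil\log\nu/\log\sigma\rceil.$$
Choose a prime $\kappa\in[\log^5\nu,2\log^5\nu]$, let $\mathbb F=\mathbb F_\kappa$, and fix $\Sigma\subset\mathbb F$ of size $\sigma$. For large $\nu$,
$$e\sigma<h^2,\qquad\kappa\ge c_0(2h^2)^3,\qquad(e+h)\log\kappa=O(\log\nu).\tag{3}$$
For an array $V$ indexed by a power of $\Sigma$, write $\widetilde V$ for its interpolating polynomial of degree less than $\sigma$ in each variable.

**The encoding.** Pad $x\in\{0,1\}^\nu$ with zeros to an array on $\Sigma^e$. By (3), its restriction to each line has a unique expansion
$$\widetilde x(\ell(s))=\sum_{0\le i,i'<h}c_{ii'}s^{i+hi'}.$$
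Define $\widetilde x_\ell(s_1,s_2)=\sum c_{ii'}s_1^is_2^{i'}$. This polynomial has total degree at most $2h$, and $\widetilde x_\ell(s,s^h)=\widetilde x(\ell(s))$.

The encoding consists of the tables of $\widetilde x$ and of all the $\widetilde x_\ell$. It has $\kappa^e+\kappa^{2e+2}=\nu^{O(1)}$ cells. It is linear, so cell $c$ contains $\sum_l\gamma_{c,l}x_l\bmod\kappa$ for computable integers $0\le\gamma_{c,l}<\kappa$.

**The weights.** Assign to each cell a distinct prime $p_c>\nu\kappa$ of polynomial size. Let $R$ be the least power of two that is at least $\max(2^\nu,\prod_cp_c)$. By the Chinese remainder theorem, choose $w_l\in[B_l,2B_l)$ with
$$w_l\equiv\gamma_{c,l}\pmod{p_c}\quad\text{for every }c.$$
These integers have polynomially many bits.

Every integer $t$ now defines tables $f$ and $(f_\ell)$, with the entry $(t\bmod p_c)\bmod\kappa$ in cell $c$. Since $\sum_l\gamma_{c,l}x_l<p_c$, the tables defined by $\theta(x)$ are exactly the encoding of $x$.

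Next choose a set $\mathcal Q$ of further primes, each greater than $\nu$ and of polynomial size. Let $|\mathcal Q|$ be the least power of two exceeding $2\log(2U)$.

**A circuit.** For $q\in\mathcal Q$ and $y_q\in\mathbb Z_q$, construct a circuit over $\mathbb F$ with input $V_0\in\mathbb F^{\Sigma^e}$ as follows.

- Raise the first $\nu$ inputs to the power $\kappa-1$, obtaining bits $x_l$.
- Form the vectors $(1-x_l)\mathbf 1_0+x_l\mathbf 1_{w_l\bmod q}$ in $\mathbb F^{\mathbb Z_q}$ and convolve them in a binary tree. The result is the indicator of $\theta(x)\bmod q$.
- Multiply its entry at $y_q$ by the product of the clause indicators of $\phi$.

The output is one exactly when
$$\phi(x)=1\quad\text{and}\quad\theta(x)\equiv y_q\pmod q.\tag{4}$$
Using repeated squaring and balanced products, arrange the circuit in $O(\log\nu)$ layers $V_i$ of polynomial width. Each entry of $V_i$ is a polynomial of degree at most two in the entries of $V_{i-1}$. Index layer $i$ by $\Sigma^{e_i}$, with $e_0=e$ and $e_i=O(e)$. Pad so that this shape is the same for all $(q,y_q)$.

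**Checking the circuit.** We use the protocol of [8, 10] in a form that makes its memory explicit. A *claim at layer $i$* is an equation $Q(V_i)=0$ with $\deg Q\le2$. The first claim says that the output is one.

Put $\widehat V_i=\widetilde V_i$ for $i\ge1$, and let $\widehat V_0$ be a polynomial extending $V_0$, specified in the analysis below. Arranging the coefficients of $Q$ in arrays $W_0,W_1,W_2$ on $\Sigma^{2e_i}$ gives
$$Q(V_i)=\sum_{z,z'\in\Sigma^{e_i}}\Big[\widetilde W_2(z,z')\widehat V_i(z)\widehat V_i(z')+\widetilde W_1(z,z')\widehat V_i(z)+\widetilde W_0(z,z')\Big].\tag{5}$$

Keep a claimed sum, initially zero, and process the $2e_i$ variables in order. For each variable the player sends a univariate polynomial $\psi$ of degree at most $2\sigma$. Check that $\sum_{s\in\Sigma}\psi(s)$ equals the claimed sum. Then fix the variable to a random $s\in\mathbb F$ and replace the claimed sum by $\psi(s)$.

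This produces uniform points $z,z'$. The player supplies values $\alpha,\alpha'$ for $\widehat V_i(z),\widehat V_i(z')$. Check that the bracket in (5), evaluated with these values, equals the claimed sum. If $i\ge1$, draw $\lambda\in\mathbb F$ and continue with
$$\widetilde V_i(z)-\alpha+\lambda\big(\widetilde V_i(z')-\alpha'\big)=0.\tag{6}$$
This equation is affine in $V_i$, so it is a claim at layer $i-1$. If $i=0$, check instead that $\alpha=f(z)$ and $\alpha'=f(z')$.

**The test.** The test cannot see $t$. Whenever it needs a residue of $t$, the player announces that residue, and the test stores and uses the announcement. Three parts run in order, with fresh randomness.

1. Draw a line $\ell$ in $\mathbb F^e$ and a line $\ell'$ in $\mathbb F^2$. Receive a polynomial $\psi$ of degree at most $2h$. Draw $s$ and check that $\psi(s)=f_\ell(\ell'(s))$.
2. Draw $\ell$, $s\in\mathbb F$ and $v\in\mathbb F^2$. Receive $\psi$ of degree at most $2h$. Draw $s'$ and check that $\psi(0)=f(\ell(s))$ and $\psi(s')=f_\ell((s,s^h)+s'v)$.
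3. Draw $q\in\mathcal Q$, read $y_q=t\bmod q$, and check the circuit for $(q,y_q)$.

A failed check sets a flag but does not stop the test. At most six residues are announced, at primes determined by the coins. Let $d$ be the product of the distinct primes involved. Set $y=\bot$ if a check failed or two announcements conflict. Otherwise combine the announcements into $y\in\mathbb Z_d$. Thus a run accepts $t$ exactly when every announcement is true and every check passes.

**Size.** A point or a message takes $O(\log\nu)$ bits by (3). A claim (6) is specified by $(q,y_q,i,z,z',\alpha,\alpha',\lambda)$. The test stores only the current claim, partial point, claimed sum and message, together with the flag and the announcements. This is $O(\log\nu)$ bits in total.

The arrays $W_0,W_1,W_2$ are not stored. The reduction computes their required evaluations in polynomial time while writing the transition table. Taking reachable memory contents as states, and reading coins and messages one bit at a time on a fixed schedule, gives a residue test of polynomial size. Message fields are reduced modulo the relevant prime.

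To draw a field element, reduce $\lceil\log\nu\rceil$ fair bits modulo $\kappa$. Each draw is within total variation $\kappa/\nu$ of uniform, and there are $O(\log^2\nu)$ draws. We therefore analyze uniform draws, at a cost $o(1)$ in the optimal acceptance probability.

**Completeness.** Let $t=\theta(x)$ with $\phi(x)=1$, and take $\widehat V_0=\widetilde x$. The player sends the true residues, line restrictions and partial sums. The bracket in (5) has degree at most $2\sigma$ in each variable, so all these messages are allowed. Every check passes for every outcome of the coins. This proves assertion 1.

**Soundness.** Let $t$ be any integer with $\operatorname{acc}(t)>1-\delta$. Each part can then be passed on the true tables of $t$, by a deterministic strategy, with failure probability at most $\delta'=\delta+o(1)$.

Apply the low-degree theorem to part 1, separately for each $\ell$. It gives bivariate polynomials $G_\ell$ of total degree at most $2h$ with
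$$\mathbb E_\ell\operatorname{dist}(f_\ell,G_\ell)\le c_0\delta'.$$

Suppose part 2 passes although $f(\ell(s))\ne G_\ell(s,s^h)$. Then $\psi$ differs at zero from the restriction of $G_\ell$ to the chosen line. One of two events must follow. Either these distinct polynomials agree at $s'$, which has probability at most $2h/\kappa$, or $f_\ell$ differs from $G_\ell$ at the queried point. That point is uniform conditional on $\ell$ and $s'\ne0$. Therefore
$$\mathbb P_{\ell,s}\{f(\ell(s))\ne G_\ell(s,s^h)\}\le(1+c_0)\delta'+(2h+1)/\kappa.$$

The polynomial $G_\ell(s,s^h)$ has degree at most $2h^2$. Choose the absolute constant $\delta\le1/20$ small enough. A second application of the low-degree theorem then gives a polynomial $\Phi$ of total degree at most $2h^2$ with $\operatorname{dist}(f,\Phi)\le1/20$.

Take $\widehat V_0=\Phi$ and $V_0=\Phi|_{\Sigma^e}$. Let $x$ be the bits the circuit computes from $V_0$. They do not depend on $q$.

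Fix a prime $q$ for which (4) fails, so the first claim is false. Whenever a claimed sum is false and its check passes, the player's message differs from the true partial-sum polynomial. Both have degree at most $3h^2$, so the next claimed sum is false except with probability $3h^2/\kappa$. If the last claimed sum is false and the bracket check passes, one of $\alpha,\alpha'$ is wrong. Then (6) is false except with probability $1/\kappa$.

The exceptional probabilities total $O(h^2\log^2\nu/\kappa)=o(1)$. Outside these events, passing part 3 requires $f(z)\ne\Phi(z)$ or $f(z')\ne\Phi(z')$ at the final points. So part 3 passes with probability at most $1/10+o(1)$ for this $q$. Its overall failure probability is at most $1/20+o(1)$, so fewer than a quarter of the primes can violate (4). We have proved:

> If $\operatorname{acc}(t)>1-\delta$, some satisfying assignment $x$ has $t\equiv\theta(x)\pmod q$ for more than three quarters of the primes $q\in\mathcal Q$.

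Now fix $j$. Suppose $t,t'\in[0,U]$, and both $t-j$ and $t'-j$ have acceptance value above $1-\delta$. Let $x,x'$ be the corresponding assignments. The integer
$$(\theta(x)-t)-(\theta(x')-t')$$
has absolute value at most $2U$. It is divisible by more than half the primes in $\mathcal Q$, whose product exceeds $2^{|\mathcal Q|/2}>2U$. It is therefore zero. So $a=\theta(x)-t$ is the same for all such $t$, and $t+a\in A$. If there is no such $t$, take $a=0$. This proves assertion 2. ∎

### B.3 Proof of Theorem 1

Start from (2) and apply Proposition 1. Run $K$ copies of the test in sequence, remembering their labels. Combine their congruences into one label $(d,y)$, where $d$ is the least common multiple of the moduli. Put $y=\bot$ if a copy returned $\bot$ or the congruences conflict.

The result is a residue test of size $\nu^{O(K)}$ and some fixed length $\Lambda$. It accepts $t$ with probability at most $\operatorname{acc}(t)^K$, and can be made to accept any given $t\in A$ surely.

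Place this test after the writer. Put each final state $(d,y)$ on its own deterministic cycle $\mathbb Z_d$. If $y=\bot$, the cycle has no reward. Otherwise the final state has position $y+\nu+\Lambda$, and only position zero has reward one. The timers have polynomial length and expire almost surely under every policy. So this is a simple absorbing MDP, constructed in time $\nu^{O(K)}$.

Absorption occurs at $\tau=\nu+D+\Lambda$. If $y\ne\bot$, the position at any time $T\ge\tau$ is $y+T-D$. Hence
$$g^\pi(j)=\mathbb P^\pi\{y\ne\bot,\ D-j\equiv y\pmod d\}.\tag{7}$$

If $I$ is a member, the first parts of Lemma 1 and Proposition 1 give a policy with $g^\pi(0)\ge1-7\nu/R$.

If $I$ is not a member, fix $\pi$ and $j$, and take the integer $a$ from Proposition 1. Conditioning on the writer's history and applying Lemma 1 gives
$$\begin{aligned}g^\pi(j)&\le\mathbb E^\pi\big[\operatorname{acc}(D-j)^K\big]\\&\le(1-\delta)^K+\mathbb P^\pi\{D>U\text{ or }D+a\in A\}\\&\le(1-\delta)^K+2^{-|I|}+7\nu2^{-\nu}.\end{aligned}\tag{8}$$
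A sufficiently large constant $K$ proves the theorem. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 2

Begin with a fair coin. On heads, enter the MDP of Theorem 1, with its cycles rotated to compensate for the extra step.

On tails, enter a separate copy of the repeated test with all actions fixed arbitrarily. Put each of its final states on a cycle whose length is its modulus $d$. The arrival time is deterministic, so we can place rewards that pay one exactly at the times not divisible by $d$.

The modulus depends only on the test's coins. Its law is therefore the same in both branches and under every policy. With probabilities taken within each branch,
$$g^\pi(j)=\tfrac12\mathbb P^\pi\{y\ne\bot,\ D-j\equiv y\pmod d\}+\tfrac12\mathbb P\{d\nmid j\}.$$
Averaging over $j$ shows that the gain is $\tfrac12-\tfrac12\mathbb E^\pi[\mathbf 1\{y=\bot\}/d]$. This lies in $[\tfrac12-\tfrac1{2\nu},\tfrac12]$.

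For a nonmember, the second term of $g^\pi(0)$ vanishes and the first is at most $\varepsilon/2$.

For a member, some policy has $y\ne\bot$ and $D\equiv y\pmod d$ outside an event of probability $\varepsilon$. Outside that event, the condition in the first term is exactly $d\mid j$. Thus $|g^\pi(j)-1/2|\le\varepsilon/2$ for every $j$. ∎

### C.2 Proof of Corollary 1

Use the MDP of Theorem 1, and let $G$ be its rewarded states. By (7), $\mathbb P^\pi\{X_T\in G\}\le g^\pi(T)$ for every $T$. This settles the negative case.

Take $T=L(\nu+U+\Lambda)$, which has polynomially many bits because $L\le2^N$. In the positive case, the successful runs have $D\in A$. They are absorbed by time $T$ and occupy $G$ at that time.

For membership, run backward induction, storing two value vectors and a time counter. Round each update within $\zeta/T$, where $\zeta<1/2-\varepsilon$ is a positive constant. Nonexpansiveness bounds the total error by $\zeta$, and the space used is polynomial. ∎

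### C.3 Proof of Corollary 2

Take $K=\lceil\log^c\nu\rceil$ with $c>1/\eta$. Then $\log n=O(\log^{c+1}\nu)$. Since $\nu$ is polynomial in $|I|$, the bound (8) is $2^{-\Omega(\log^c\nu)}$. Positive instances have value at least $1/3$, using Section C.1 for the floor. Because $(c+1)(1-\eta)<c$, the stated approximation separates the two cases. The reduction takes quasi-polynomial time. ∎

## Appendix D. Proofs for Section 5

### D.1 Proof of Theorem 3

For $c\in[0,1]^N$, put $S(c)=\sup_\pi\langle c,b^\pi\rangle$. Each $b^\pi$ is a probability vector, so $S$ is $1$-Lipschitz in the supremum norm.

Starting from $\mathsf F$, repeatedly add every state all of whose actions have a possible successor in the current set. This exhausts the states, since otherwise some policy could avoid $\mathsf F$ forever. Hence every policy reaches $\mathsf F$ within $n$ steps, from any state, with probability at least $p_{\min}^n$. Here $p_{\min}$ is the least positive transition probability.

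Truncating at $T=n\lceil p_{\min}^{-n}\ln(4/\varepsilon)\rceil$ therefore changes $S(c)$ by at most $\varepsilon/4$. The truncated problem pays $c_{i,k-t}$ on absorption in $C_{i,k}$ at time $t\le T$. Rounded backward induction, as in Section C.2, approximates it in polynomial space.

Define $c^j_{i,k}=\bar r_i(k+j)$, which is computable in polynomial time. By (1), $\mathrm{Val}=S(c^0)$ and $\mathrm{Peak}=\max_{j\in\mathbb Z_L}S(c^j)$. The phases can be enumerated in polynomial space.

Mixing policies shows that the set of vectors $b^\pi$ is convex. The minimax theorem gives
$$\mathrm{Floor}=\min\{S(c):c\in\operatorname{conv}(c^j:j\in\mathbb Z_L)\}.\tag{9}$$
By Carathéodory's theorem, a minimizer is a combination of at most $N+1$ vectors $c^j$. Its weights can be rounded to $O(\log(N/\varepsilon))$ bits at cost $\varepsilon/4$. Enumerating these combinations also takes polynomial space. ∎

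### D.2 Proof of Proposition 2

For part 1, append time modulo $L$ to the state. In an absorbing MDP, the achievable expected state-action counts before absorption are exactly the nonnegative solutions of the flow equations [15]. Each $g^\pi(j)$ is linear in these counts. Thus $\mathrm{Val}$ and $\mathrm{Floor}$ are values of linear programs of the stated size, and $\mathrm{Peak}$ is the largest of $L$ such values.

For part 2, Markov's inequality applied repeatedly gives $\mathbb P^\pi\{\tau>2m\lceil H_{\rm abs}\rceil\}\le2^{-m}$. The backward induction for $S(c)$ then takes polynomial time. A phase certifies a large peak, and a rounded combination in (9) certifies a small floor.

For part 3, group the recurrent classes by period. Distinct periods sum to at most $N$, so there are at most $\sqrt{2N}$ groups. If only the classes of period $d$ keep their rewards, appending time modulo $d$ solves the problem exactly, as in part 1. Rewards are nonnegative, so the original optimum lies between the maximum and the sum of these restricted optima. Their maximum is the required approximation. ∎
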